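# On Testing Graphs with Fewer Samples than Vertices

Claude

*Autonomous unpublished manuscript*

**Abstract**

A sample-based tester in the dense graph model sees uniformly and independently distributed vertex pairs, each labeled by whether it is an edge. Goldreich and Ron showed that $O(N)$ such samples suffice for any partition property of $N$-vertex graphs, and that Bipartiteness requires that many. We ask what can be tested with fewer samples than vertices, and determine which sample complexities occur in this range. In particular:

- Every graph property that is testable with $N^{1-\Omega(1)}$ samples is testable with a constant number of queries. This fails for every bound of the form $N^{1-o(1)}$.
- For tolerant testers, up to an arbitrarily small change in the proximity parameters, the sample complexities below $N$ are exactly $1,N^{1/2},N^{2/3},N^{3/4},\ldots$
- For standard testers, there is a gap between a constant and $\sqrt N$, whereas every function between $\sqrt N$ and $N$ occurs.

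**Keywords:** Property Testing, Sample-Based Testers, Graph Properties, Tolerant Testing

## 1 Introduction

Property testing studies algorithms that inspect a small part of an object, and distinguish objects having a property from objects that are far from it. Usually the algorithm chooses what to inspect. A *sample-based* tester, defined in [14] and studied systematically by Goldreich and Ron [15], is instead handed the object's values at uniformly and independently distributed locations. In the dense graph model, these locations are vertex pairs of an $N$-vertex graph. (Our $N$ is $\Theta(\sqrt n)$ in the notation of [15].)

General results are known for two small sample sizes. With $O(N)$ samples one can test every graph partition property, and Bipartiteness requires $\Omega(N)$ samples [15, Thms. 4.5 and 4.6]. With a constant number of samples one can essentially test only the edge density [3]. This work addresses the range in between:

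> *What can be tested with fewer samples than vertices, and which sample complexities occur there?*

We write $s_\Pi(N,\epsilon_1,\epsilon_2)$ for the number of samples needed to accept graphs that are $\epsilon_1$-close to the graph property $\Pi$ and reject graphs that are $\epsilon_2$-far from it, each with probability at least $2/3$. Standard testing corresponds to $s_\Pi(N,\epsilon)=s_\Pi(N,0,\epsilon)$, and tolerant testing to $\epsilon_1>0$. Computational complexity is ignored throughout.

### 1.1 From samples back to queries

A main theme of [15] is the conversion of constant-query testers into sample-based testers. We show that below $N$ samples there is a conversion in the opposite direction, and we locate its exact limit.

**Theorem 1.1** (sample-based testers imply constant-query testers):

1. *Suppose that for every $\epsilon>0$ there exists $\delta>0$ such that $s_\Pi(N,\epsilon)=O(N^{1-\delta})$. Then $\Pi$ has a tester whose query complexity depends only on $\epsilon$.*
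2. *For every $\sigma(N)=N^{1-o(1)}$ there exists a graph property $\Pi$ that has no such tester, although $s_\Pi(N,\epsilon)\le\sigma(N)$ for every $\epsilon>0$ and all sufficiently large $N$.*

Item 1 cannot be proved by emulating the sample-based tester. A sample of size $N^{0.9}$ determines the densities of small trees up to an error of $N^{-\Omega(1)}$, which a constant number of queries cannot do. Theorem 1.3 shows that testers can make real use of this precision.

### 1.2 The possible sample complexities

Throughout the paper, $c>0$ denotes a universal constant (fixed in Corollary 3.4). For tolerant testers, the possible complexities form a discrete sequence.

**Theorem 1.2** (the complexities of tolerant testers): *Let $0<\gamma\le\epsilon_1<\epsilon_2$ and $k\ge1$, and let $N$ be sufficiently large in terms of $\gamma$ and $k$.*

1. *If $s_\Pi(N,\epsilon_1,\epsilon_2)\le c\cdot N^{1-1/(k+1)}$, then $s_\Pi(N,\epsilon_1-\gamma,\epsilon_2+\gamma)=O_k(\gamma^{-4})\cdot N^{1-1/k}$.*
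2. *If $s_\Pi(N,\epsilon_1,\epsilon_2)\le c\cdot N$, then $s_\Pi(N,\epsilon_1-\gamma,\epsilon_2+\gamma)\le N^{1-\delta}$, where $\delta>0$ depends only on $\gamma$.*

*Furthermore, for every $k\geq1$ there exists a graph property $\Pi$ such that $s_\Pi(N,\epsilon_1,\epsilon_2)=\Theta(N^{1-1/k})$ for every sufficiently small $\epsilon_2>0$ and every $\epsilon_1\ge0$ that is sufficiently small in terms of $\epsilon_2$.*

For standard testers, the first of these gaps remains and all the others disappear.

**Theorem 1.3** (the complexities of standard testers):

1. *If $s_\Pi(N,\epsilon)\le c\sqrt N$, then $s_\Pi(N,2\epsilon)=O(1/\epsilon^2)$.*
2. *For every function $\sigma$ with $\sqrt N\le\sigma(N)\le N$, there exists a graph property $\Pi$ such that $s_\Pi(N,\epsilon)=\Theta(\sigma(N))$ for every constant $\epsilon\in(0,0.004]$.*
3. *Let $a+b=N$ and $|a-b|\le N/5$. For every constant $\epsilon\in(0,1/5]$, testing isomorphism to the complete bipartite graph $K_{a,b}$ has sample complexity $\Theta(\min(N,\,N^2/|a-b|^{4/3}))$.*

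For example, if $|a-b|=\Theta(N^{0.9})$, then testing isomorphism to $K_{a,b}$ takes $\Theta(N^{0.8})$ samples. Testing it tolerantly takes $\Omega(N)$ samples, since this graph is $o(1)$-close to the balanced one.

### 1.3 Related work

The closest prior result is due to Blais and Yoshida [3, Cor. 1], who showed that a graph property testable with a constant number of samples is essentially determined by the edge density. Item 1 of Theorem 1.3 extends this to $c\sqrt N$ samples, which is optimal by Item 2. The conversion of queries to samples in [15] was generalized in [13, 6], and distribution-free versions of sample-based graph testing are studied in [12]. We know of no prior counterpart of Theorem 1.1 or Theorem 1.2.

We borrow several ideas. The lower bound for Bipartiteness in [15] uses the fact that a small sample is a forest. Our Section 3 refines this observation, and tree densities play there the role that moments play in lower bounds for distribution testing [23, 24]. The connection between constant-query testability and the comparison of cut distance with edit distance is due to Lovász and Szegedy [22] (see also [2]). Graphs with equal tree densities were characterized in [10, 8]. We use the extension to graphons by Grebík and Rocha [16]; see [4, 19] for related approximation results. Other borrowed ideas are credited where they are used.

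The main new tool is Theorem 4.1. It asserts that if $G$ is close to $H$ in cut distance, then a small modification of $G$ has *exactly* the same densities of small trees as $H$.

### 1.4 Organization

Section 2 fixes notation. Section 3 determines what a sample of fewer than $N$ pairs reveals. Theorems 1.1, 1.2 and 1.3 are proved in Sections 4, 5 and 6, respectively.

## 2 Preliminaries

### 2.1 Weighted graphs and tree densities

A *weighted graph* is a symmetric matrix $W\in[0,1]^{N\times N}$. A graph is a Boolean weighted graph with zero diagonal, and a graph property is a set of graphs closed under isomorphism. For real matrices, let
$$\langle Y,Z\rangle=\frac1{N^2}\sum_{u,v}Y(u,v)Z(u,v),\qquad \|Z\|_1=\frac1{N^2}\sum_{u,v}|Z(u,v)|,\qquad \|Z\|_\square=\max_{S,S'\subseteq[N]}|\langle Z,1_{S\times S'}\rangle|.$$
Two graphs are *$\epsilon$-close* if $\|G-H\|_1\le\epsilon$, and *$\epsilon$-far* otherwise. The normalized degree of $v$ is $d(v)=\frac1N\sum_wW(v,w)$.

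The *density* of a graph $F$ in a symmetric matrix $W$ is $t(F,W)=\mathrm E\prod_{\{u,v\}\in E(F)}W(x_u,x_v)$, where the $x_u$ are uniform and independent in $[N]$. Let $\phi_k(W)$ be the vector of the densities of all trees having between $1$ and $k$ edges. Such vectors are compared in the max-norm, so $\|\phi_k(U)-\phi_k(W)\|\le k\|U-W\|_1$. We write $|T|$ for the number of edges of a tree $T$. Up to isomorphism, there are at most $4^j$ trees with $j$ edges.

The *rounding* $R(W)$ is the random graph obtained by including each pair $\{u,v\}$ independently with probability $W(u,v)$, and then relabeling the vertices uniformly at random.

**Fact 2.1** (rounding): *For every weighted graph $W$ and graph $G$, with probability at least $0.99$, the graph $R(W)$ is $(\|W-G\|_1+O(1/N))$-close to an isomorphic copy of $G$ and satisfies $\|\phi_k(R(W))-\phi_k(W)\|=O_k(1/N)$.*

Indeed, before the relabeling, the expected distance to $G$ is at most $\|W-G\|_1$, and the expected densities are within $O_k(1/N)$ of those of $W$. Each of the $O(N^2)$ independent choices changes the distance by $O(N^{-2})$ and each density by $O_k(N^{-2})$. The bounded differences inequality gives the fact.

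### 2.2 The cut distance

A *graphon* is a symmetric measurable function $X:[0,1]^2\to[0,1]$, and weighted graphs are viewed as step graphons. The cut distance $\delta_\square$ is a pseudometric on graphons that is invariant under relabeling. Convergence always refers to it. We need only the following standard facts [5, 20].

**Fact 2.2** (on the cut distance):

1. *The space of graphons is compact, and $|t(F,X)-t(F,Y)|\le4|E(F)|\cdot\delta_\square(X,Y)$.*
2. *Any two $N$-vertex weighted graphs can be relabeled so that $\|G-H\|_\square\le32\,\delta_\square(G,H)^{1/67}$.*
3. *The subgraph of $G$ induced by $q$ random vertices is within cut distance $10/\sqrt{\log_2q}$ of $G$, with probability tending to $1$ as $q\to\infty$, uniformly in $G$.*
4. *If graphs $G_i$ of size tending to infinity converge to $X$, then they can be relabeled so that $\|G_i-X\|_\square\to0$.*
5. *For every graphon $X$ and every $k$, there are $N$-vertex graphs $H_N\to X$ with $\|\phi_k(H_N)-\phi_k(X)\|=O_k(N^{-1/2})$.* (They are obtained by sampling from $X$.)

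## 3 What a small sample reveals

Given a map from the vertices of a forest to $[N]$, label each edge independently by a bit whose expectation is the corresponding entry of $W$. The labels of a tree $T$ form a *pattern* in $\{0,1\}^{E(T)}$. Let $P_{T,W}$ be the distribution of this pattern under a uniformly distributed map, and $P'_{T,W}$ its distribution under a uniformly distributed injection.

The variation distance between these two distributions is at most $(|T|+1)^2/N$. By inclusion-exclusion, $P_{T,W}$ is determined by the densities of the subforests of $T$, and hence by $\phi_{|T|}(W)$.

**Lemma 3.1** (disjoint copies of a tree): *Let $|T|=j$ and $N\ge2(j+1)^2$. Map $M$ disjoint copies of $T$ to $[N]$ by a uniformly distributed injection. The fraction of copies showing a pattern $x$ has expectation $p=P'_{T,W}(x)$ and variance at most $p/M+2(j+1)^2p^2/N$.*

**Proof:** Two different copies are distributed as two independent injections conditioned on having disjoint images. The conditioning event has probability at least $1-(j+1)^2/N$. Hence both copies show $x$ with probability at most $p^2\cdot(1+2(j+1)^2/N)$. ■

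### 3.1 Estimating tree densities

As in [15, Thm. 4.3], we look inside the sample for the configurations that we would like to query.

**Theorem 3.2** (estimating $\phi_k$): *For every $k$ there exists $C_k$ such that, for every $\alpha\in[C_k/\sqrt N,1]$, one can estimate $\phi_k(G)$ to within $\alpha$, with probability at least $0.9$, using $O_k(\alpha^{-2/k}\cdot N^{1-1/k})$ samples.*

**Proof:** Fix a tree $T$ with $k$ edges, and build it from a root by adding one leaf at a time. Let $M=\Theta_k(1/\alpha^2)$ be sufficiently large, and let $L=\lfloor(N/4M)^{1/k}\rfloor$, which is at least $2$ if $C_k$ is large. Set $M_i=M\cdot L^{k-i}$.

We start with $M_0$ distinct random vertices as roots. In round $i\in[k]$ we extend $M_i$ of the $M_{i-1}$ current partial copies of $T$, and discard the others. A copy is extended when a fresh sample, whatever its label, joins its relevant vertex to a vertex that has never been used.

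At most $\sum_iM_i\le N/2$ vertices are ever used, and at least $M_{i-1}/2$ copies await extension throughout round $i$. Hence each sample succeeds with probability at least $M_{i-1}/2N$. The expected total number of samples is therefore at most $2kN/L=O_k(\alpha^{-2/k}N^{1-1/k})$.

This procedure ignores the labels and commutes with permutations of $[N]$. Thus it yields a uniformly distributed injection of $M$ disjoint copies of $T$, together with their patterns. By Lemma 3.1 and Chebyshev's inequality, the pattern frequencies determine the densities of all subtrees of $T$ to within $\alpha$, except with probability $4^{-k}/20$. We do this for every $T$ with $k$ edges, and abort if the number of samples exceeds twenty times its expectation. ■

### 3.2 Tree densities are all that is revealed

For distributions $P$ and $Q$, let $h(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$. Recall that $h(P,Q)\le2$ and that $h(P,Q)\le\sum_x(P(x)-Q(x))^2/Q(x)$. Also, the variation distance between $\prod_iP_i$ and $\prod_iQ_i$ is at most $(\sum_ih(P_i,Q_i))^{1/2}$.

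**Theorem 3.3** (indistinguishability): *Let $U$ and $W$ be $N$-vertex weighted graphs, let $h_j=\max_{|T|=j}h(P_{T,U},P_{T,W})$, and suppose that $\rho=9s/N\le1/100$. Then the variation distance between $s$ samples labeled by $R(U)$ and $s$ samples labeled by $R(W)$ is at most*
$$O(\sqrt\rho)+\Big(\sum_{j\ge1}N\rho^jh_j\Big)^{1/2},$$
*where the hidden constant is universal.*

**Proof:** We may assume that $s\ge1$, and so $N\geq900$. Let $F$ be the multigraph formed by the sampled pairs, and let $m_T$ be the number of its components that are isomorphic to the tree $T$. Set $M_T=\lfloor N/16^{|T|}\rfloor$. Call $F$ *good* if it is a forest with no repeated pair and $m_T\le M_T$ for every $T$ with $|T|\geq1$.

**Claim 3.3.1** *For every $j\ge1$ we have $\mathrm E[\sum_{|T|=j}m_T]\le N\rho^j$. Furthermore, $F$ is good with probability $1-O(\rho)$.*

Proof: Any $j$ distinct pairs all appear in the sample with probability at most $(3s/N^2)^j$. The number of $j$-edge trees with vertices in $[N]$ is $\binom N{j+1}(j+1)^{j-1}\le e^jN^{j+1}$, which gives the first assertion. The expected number of cycles of length $j\ge2$ is at most $(3s/N)^j$, where a repeated pair counts as a cycle of length two. By Markov's inequality, some $m_T$ exceeds $M_T$ with probability at most $\sum_j(16\rho)^j$. ■

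The components of $F$ occupy disjoint sets of vertices, so their patterns are dependent. Since $F$ may have many more than $\sqrt N$ vertices, a birthday argument does not remove this dependence. We use exchangeability instead.

**Claim 3.3.2** *Fix a good $F$, and let $\Lambda=\sum_Tm_T\cdot32^{|T|}/N$. The labels that $R(W)$ assigns to $F$ are $O(\Lambda+\sqrt\Lambda)$-close to the product distribution $\prod_TP_{T,W}^{m_T}$.*

Proof: Let $F^*$ consist of $M_T$ disjoint copies of each $T$. It has at most $N\sum_{j\ge1}(j+1)4^{-j}<N$ vertices. Map $F^*$ to $[N]$ by a uniformly distributed injection and label it. For each $T$, place the $M_T$ resulting patterns in an urn, and let $\widehat P_T$ be their empirical distribution. By symmetry, the labels of $F$ can be generated by drawing $m_T$ patterns from each urn *without* replacement.

We modify this process in three steps. Only trees with $m_T\ge1$ matter. For such a tree, with $j=|T|$, we have $N\ge16^j\geq 2(j+1)^2$ and $M_T\ge N/(2\cdot16^j)$.

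1. Draw with replacement instead. Diaconis and Freedman [9, Thm. 4] showed that, for $m$ draws from $M$ balls of at most $r$ colors, this changes the distribution by at most $2rm/M$. With $r=2^j$, the total change is $O(\Lambda)$.
2. Replace $\widehat P_T$ by $P'_{T,W}$. Lemma 3.1 gives $\mathrm E[h(\widehat P_T,P'_{T,W})]\le2^j/M_T+2(j+1)^2/N=O(32^j/N)$. Conditioned on the urns, the draws are independent. By Jensen's inequality, the change is $O(\sqrt\Lambda)$.
3. Replace $P'_{T,W}$ by $P_{T,W}$. The change is at most $\sum_Tm_T(|T|+1)^2/N\le\Lambda$. ■

The same claim applies to $U$, and the two product distributions are at distance at most $(\sum_Tm_Th_{|T|})^{1/2}$. We now average over the sampled pairs, whose distribution does not depend on the graph. Claim 3.3.1 gives $\mathrm E[\Lambda]\le\sum_j(32\rho)^j=O(\rho)$, and the theorem follows by Jensen's inequality. ■

Say that an algorithm *separates* $U$ from $W$ if its acceptance probabilities on $R(U)$ and $R(W)$ differ by more than $0.3$. A tester does so whenever one rounding is a yes-instance with probability at least $0.99$ and the other is a no-instance with probability at least $0.99$.

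**Corollary 3.4** *There exists a constant $c>0$ such that no algorithm using $s$ samples separates $U$ from $W$ in either of the following cases.*

1. *$s\le cN$ and $\sum_jN(9s/N)^jh_j\le0.01$. In particular, this covers the case that $s\le cN$ and all tree densities of $U$ and $W$ agree.*
2. *$s\le cN^{1-1/(k+1)}$ and $\phi_k(U)=\phi_k(W)$.*

**Proof:** For small $c$, the term $O(\sqrt\rho)$ is at most $0.1$, which gives Item 1. In Item 2 we have $h_1=\cdots=h_k=0$, so the sum is at most $4N\rho^{k+1}\le4(9c)^{k+1}\le0.01$. ■

## 4 From sample-based testers to query-based testers

### 4.1 Matching tree densities exactly

Item 2 of Corollary 3.4 calls for exactly equal densities. When the tester is not tolerant, we must obtain this equality without modifying the yes-instance.

**Theorem 4.1** (exact repair): *For every $k$ and $\epsilon\in(0,1)$ there exists $\beta=(\epsilon/2)^{O_k(1)}$ such that the following holds. If $G$ and $H$ are $N$-vertex weighted graphs with $\delta_\square(G,H)\le\beta$, then some weighted graph $W$ satisfies $\|W-G\|_1\le\epsilon$ and $\phi_k(W)=\phi_k(H)$.*

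The restriction to trees is essential. A random graph is close in cut distance to the constant matrix $1/2$, yet no other weighted graph has the same edge density and 4-cycle density as that matrix.

**Proof:** We first replace the polynomial constraints $\phi_k(W)=\phi_k(H)$ by linear ones. For a rooted tree $T$, let $f_{T,W}(v)$ be the density of $T$ in $W$ conditioned on the root being mapped to $v$. Let $\mathcal F\subseteq\mathbb R^N$ be spanned by the vectors $f_{T,H}$ with $0\le|T|<k$, and let $D=\dim\mathcal F=O_k(1)$.

**Claim 4.1.1** *If $Wf=Hf$ for every $f\in\mathcal F$, then $\phi_k(W)=\phi_k(H)$.*

Proof: Let $T_1,\ldots,T_r$ be the subtrees rooted at the children of the root of $T$. Then $f_{T,W}$ is the coordinatewise product of the vectors $\frac1NWf_{T_i,W}$. By induction, $f_{T,W}=f_{T,H}$ whenever $|T|\le k$. Averaging over the image of the root gives the claim. ■

Let $Z=G-H$, and let $\mathcal K$ be spanned by the matrices $gf^\top+fg^\top$ with $f\in\mathcal F$ and $g\in\mathbb R^N$. Every $K\in\mathcal K$ is symmetric and has rank at most $2D$. Let $\overline K$ be obtained from $K$ by truncating each entry to $[-1,1]$.

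**Claim 4.1.2** *There exist a weighted graph $W$ and a matrix $K\in\mathcal K$ such that $Wf=Hf$ for every $f\in\mathcal F$, and $\|W-G\|_1\le\langle Z,\overline K\rangle$.*

Proof: We take $W=H+\theta\circ Z$, where $\theta\in[0,1]^{N\times N}$ is symmetric and $\circ$ is the entrywise product. Each entry of $W$ lies between those of $G$ and $H$, and $\|W-G\|_1=\langle1-\theta,|Z|\rangle$. The required equalities hold if and only if $\langle\theta\circ Z,K\rangle=0$ for every $K\in\mathcal K$.

Minimizing $\|W-G\|_1$ under these constraints is a linear program, and $\theta=0$ is feasible. By duality, there exists $K\in\mathcal K$ such that the optimum equals
$$\min_\theta\big(\langle1-\theta,|Z|\rangle+\langle\theta\circ Z,K\rangle\big)=\frac1{N^2}\sum_{u,v}\min\big(|Z(u,v)|,\;Z(u,v)K(u,v)\big),$$
where $\theta$ now ranges over all symmetric matrices with entries in $[0,1]$.

Each summand is at most $Z(u,v)\overline K(u,v)$. This is clear when $|K(u,v)|\le1$. Otherwise, if the signs of $Z(u,v)$ and $K(u,v)$ agree, then $Z(u,v)\overline K(u,v)=|Z(u,v)|$. If they disagree, then $Z(u,v)K(u,v)\le-|Z(u,v)|=Z(u,v)\overline K(u,v)$. ■

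We have no bound on the entries of $K$, but after truncation only its rank matters.

**Claim 4.1.3** *For every $K\in\mathcal K$ and $\eta\in(0,1)$, it holds that $\langle Z,\overline K\rangle\le\eta+O(1/\eta)^{2D}\cdot\|Z\|_\square$.*

Proof: The rows of $\overline K$ are obtained by applying a fixed monotone function to vectors in a space of dimension at most $2D$. Hence they form a class of pseudo-dimension at most $2D$ [17]. By Haussler's packing bound [18], a $[0,1]$-valued class of pseudo-dimension $d$ has an $\eta$-net of size at most $e(d+1)(2e/\eta)^d$ in normalized $L_1$-distance.

After rescaling, we obtain a partition of $[N]$ into $O(1/\eta)^{2D}$ sets $S_i$, and vectors $g_i\in[-1,1]^N$, such that each row indexed by $S_i$ is within $\eta$ of $g_i$. Since the entries of $Z$ lie in $[-1,1]$, we get $\langle Z,\overline K\rangle\le\eta+\sum_i\langle Z,1_{S_i}g_i^\top\rangle$. Each term of the last sum is at most $2\|Z\|_\square$. ■

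To conclude, relabel $H$ so that $\|G-H\|_\square\le32\beta^{1/67}$, and apply the three claims with $\eta=\epsilon/2$. ■

### 4.2 The conversion

**Theorem 4.2** (Item 1 of Theorem 1.1, quantitative version): *If $s_\Pi(N,\epsilon)\le cN^{1-1/(k+1)}$, then $N$-vertex graphs can be tested for $\Pi$, with proximity parameter $2\epsilon$, using $\exp((2/\epsilon)^{O_k(1)})$ queries.*

Item 1 of Theorem 1.1 follows by taking $k\ge1/\delta$, and reading the entire graph for the finitely many $N$ that violate the hypothesis.

**Proof:** Let $\beta$ be given by Theorem 4.1 for $k$ and $\epsilon/2$, where we may assume $\beta\le\epsilon$. Let $q=\exp(\Theta(1/\beta^2))$ be sufficiently large. If $N\le q$, then the tester reads the entire graph. Otherwise, it reads the subgraph induced by $q$ random vertices. It accepts if and only if this subgraph is within cut distance $\beta/2$ of some $N$-vertex graph in $\Pi$.

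With probability at least $2/3$, the subgraph is within cut distance $\beta/2$ of the input $G$. Assume that this happens. If $G\in\Pi$, then the tester accepts.

Conversely, if the tester accepts, then $\delta_\square(G,H)\le\beta$ for some $N$-vertex $H\in\Pi$. Theorem 4.1 gives $W$ with $\|W-G\|_1\le\epsilon/2$ and $\phi_k(W)=\phi_k(H)$. If $G$ were $2\epsilon$-far from $\Pi$, then $R(W)$ would be $\epsilon$-far from $\Pi$ with probability at least $0.99$, whereas $R(H)$ is always in $\Pi$. The sample-based tester would then separate $W$ from $H$, contradicting Corollary 3.4. ■

We do not know whether, for fixed $k$, the number of queries can be made polynomial in $1/\epsilon$.

### 4.3 On the tightness of the conversion

We now prove Item 2 of Theorem 1.1. The construction identifies the parts of a graph by polynomials in the degrees, as is done when forcing step functions by densities (cf. [21]).

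For each large $r$, fix an $r$-vertex graph $\Gamma_r$ whose vertices have distinct neighborhoods, such that $\Gamma_r$ converges to the constant graphon $1/2$. Random graphs will do. Choose weights $w_i\in(1\pm1/r)/r$ that sum to $1$ such that the numbers $a_i=\sum_j\Gamma_r(i,j)w_j$ are distinct. This is possible since only finitely many hyperplanes must be avoided. Let $B_{r,N}$ be the $N$-vertex blow-up of $\Gamma_r$ with parts of sizes $w_iN\pm1$.

**Lemma 4.3** *For every such $r$ there exists $\alpha>0$ such that, for all sufficiently large $N$, every $N$-vertex graph $G$ with $\|\phi_{2r}(G)-\phi_{2r}(B_{r,N})\|\le\alpha$ is $(1/r)$-close to an isomorphic copy of $B_{r,N}$.*

**Proof:** Fix $r$, and let $o(1)$ refer to $\alpha\to0$ and $N\to\infty$. The quantities $\mathrm E_v[d(v)^i]$ for $i\le2r$, and $\mathrm E_{u,v}[d(u)^iG(u,v)d(v)^j]$ for $i,j<r$, are densities of trees with at most $2r$ edges. Hence they are within $\alpha$ of their values in $B_{r,N}$. In particular, $\mathrm E_v[\prod_i(d(v)-a_i)^2]=o(1)$.

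Put $v$ in $V_i$ if $a_i$ is the value nearest to $d(v)$. Let $\ell_i$ be the polynomial of degree $r-1$ that equals $1$ at $a_i$ and vanishes at the other $a_j$. Then $\mathrm E_v|\ell_i(d(v))-1_{V_i}(v)|=o(1)$. It follows that $|V_i|/N=w_i+o(1)$ and $\langle G,1_{V_i\times V_j}\rangle=w_iw_j\Gamma_r(i,j)+o(1)$. Since $\Gamma_r$ is Boolean, $G$ is $o(1)$-close to a copy of $B_{r,N}$. ■

By Lemma 4.3 and Theorem 3.2, isomorphism to $B_{r,N}$ can be tested with proximity parameter $1/r$ using $O_r(N^{1-1/(2r)})$ samples. Choose an increasing sequence $N_r\ge r^2$ such that, for all $N\ge N_r$, this tester is correct and uses at most $\sigma(N)$ samples. Let $r(N)=\max\{r:N_r\le N\}$, and let $\Pi$ consist of the isomorphic copies of the graphs $B_{r(N),N}$. Since $r(N)\to\infty$, we have $s_\Pi(N,\epsilon)\le\sigma(N)$ for every $\epsilon$ and all large $N$.

Suppose that $\Pi$ has a constant-query tester for $\epsilon=1/3$. We may assume that it decides according to a random induced subgraph of constant size [7] (see [15, Thm. 4.2]). The graphs $B_{r(N),N}$ converge to the constant graphon $1/2$, so this subgraph is distributed as in a uniformly random graph, up to $o(1)$. But by a union bound over the $N!$ copies, a uniformly random graph is $1/3$-far from $\Pi$ with probability $1-o(1)$. This contradiction completes the proof of Theorem 1.1. ■

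## 5 Tolerant testers

When the tester is tolerant, we may modify both graphs. We show that approximate equality of tree densities can then be turned into exact equality, even if the graphs are far apart in cut distance.

### 5.1 Trees of bounded size

The next lemma is a finite version of a theorem of Erdős, Lovász and Spencer [11].

**Lemma 5.1** *For every $k$ there exist $r$, $\tau>0$ and an $r$-vertex weighted graph $A$ such that every vector within distance $\tau$ of $\phi_k(A)$ equals $\phi_k(B)$ for some $r$-vertex weighted graph $B$.*

**Proof:** For a weighted graph $B$ on $m$ vertices, let $\psi(B)=(m^{|T|+1}t(T,B))_{1\le|T|\le k}\in\mathbb R^d$ be its vector of homomorphism counts. Homomorphism counts from non-isomorphic graphs are linearly independent functions [20, Ch. 5], and $\psi$ is unaffected by adding isolated vertices. Hence, for some $m$, the coordinates of $\psi$ are linearly independent polynomials in the entries of $B$.

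These polynomials have no constant term, so no nontrivial linear combination of them has an identically zero gradient. Thus there are $A_1,\ldots,A_d$ with entries in $(0,1)$, and one partial derivative of $\psi$ at each $A_i$, such that these $d$ vectors span $\mathbb R^d$. Let $A$ be the disjoint union of the $A_i$. Since $\psi$ is additive over disjoint unions, the lemma follows from the inverse function theorem. ■

**Lemma 5.2** (equalizing small trees): *For every $k$ and $\gamma\in(0,1)$ there exists $\alpha=\Omega_k(\gamma^{k+1})$ such that the following holds for all sufficiently large $N$. If $G$ and $H$ are $N$-vertex graphs with $\|\phi_k(G)-\phi_k(H)\|\le\alpha$, then there are weighted graphs $U,W$ with $\|U-G\|_1\le\gamma$, $\|W-H\|_1\le\gamma$ and $\phi_k(U)=\phi_k(W)$.*

**Proof:** Take $r,\tau,A$ from Lemma 5.1, and let $\alpha=(\tau/2)(\gamma/4)^{k+1}$. Choose $x\in[\gamma/4,\gamma/2]$ such that $xN$ is a multiple of $r$. By Fact 2.2, $G$ and $H$ have induced subgraphs $G'$ and $H'$ on $(1-x)N$ vertices with $\|\phi_k(G')-\phi_k(H')\|\le2\alpha$.

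Let $U$ be the disjoint union of $G'$ and a balanced blow-up of $A$, placed on the remaining $xN$ vertices. Define $W$ likewise from $H'$ and an $r$-vertex weighted graph $B$. Both distances are at most $2x\le\gamma$. We have $t(T,U)=t(T,W)$ if and only if
$$t(T,B)-t(T,A)=\Big(\frac{1-x}x\Big)^{|T|+1}\cdot\big(t(T,G')-t(T,H')\big).$$
For $|T|\le k$, the right-hand side is at most $\tau$ in absolute value. Hence a suitable $B$ exists. ■

### 5.2 All trees

**Lemma 5.3** (equalizing all trees): *For every $\gamma>0$ there exists $k$ such that the following holds for all $N\ge k$. If $G$ and $H$ are $N$-vertex graphs with $\|\phi_k(G)-\phi_k(H)\|\le1/k$, then there are weighted graphs $U,W$ with $\|U-G\|_1\le\gamma$ and $\|W-H\|_1\le\gamma$ that agree on all tree densities.*

**Proof:** Otherwise there is a counterexample $(G_k,H_k)$ for every $k$. Passing to a subsequence and relabeling, we may assume that $\|G_k-X\|_\square\to0$ and $\|H_k-Y\|_\square\to0$. The graphons $X$ and $Y$ agree on all tree densities.

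Grebík and Rocha [16, Thm. 1.2] showed that such graphons have a common quotient, in the following sense. There are a probability space $(\Omega,\nu)$, a symmetric measurable $Q:\Omega^2\to[0,1]$, and measure-preserving maps $\pi_X,\pi_Y:[0,1]\to\Omega$ such that, for every measurable $E\subseteq\Omega$ and almost every $x$,
$$\int_{\pi_X^{-1}(E)}X(x,y)\,dy=\int_EQ(\pi_X(x),\omega)\,d\nu(\omega),$$
and likewise for $Y$.

Let $\eta>0$ be small in terms of $\gamma$. Approximate $Q$ to within $\eta^3$ in $L_1$ by a symmetric step function, with steps $\Omega_1,\ldots,\Omega_r$ and values $q_{ab}\in[0,1]$. Letting $S_a=\pi_X^{-1}(\Omega_a)$, we get
$$\sum_{a,b}\int_{S_a}\Big|\int_{S_b}(X(x,y)-q_{ab})\,dy\Big|\,dx\le\eta^3.$$

Replacing $X$ by $G=G_k$ changes this sum by at most $2r^2\|G_k-X\|_\square=o(1)$. Approximating the sets $S_a$ by unions of intervals that correspond to vertices also changes it by $o(1)$. Hence, for large $k$, the vertices of $G$ have a partition with $|V_a|=\nu(\Omega_a)N\pm1$ such that
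$$\frac1{N^2}\sum_{a,b}\sum_{u\in V_a}\Big|\sum_{v\in V_b}(G(u,v)-q_{ab})\Big|\le2\eta^3.\tag{1}$$
The same holds for $H=H_k$, with the same part sizes and the same $q_{ab}$.

We now make the row and column averages in each block $V_a\times V_b$ exactly equal. On this block let $Z=G-q_{ab}$. Let $e_{ab}$ be the mean absolute row average of $Z$ plus its mean absolute column average. By Eq. (1), the blocks with $e_{ab}>\eta^2$ contain at most a $4\eta$ fraction of all entries, and we discard them.

In each remaining block, discard the rows and columns whose average exceeds $\eta$ in absolute value. These are at most an $\eta$ fraction of each. In the surviving rectangle, all row and column averages of $Z$ are at most $2\eta/(1-\eta)\le3\eta$ in absolute value. Define $Z'$ on this rectangle by subtracting from $Z$ its row and column averages and adding its overall average. Then $|Z'-Z|\le9\eta$ there. Set $Z'=0$ on all discarded entries.

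The matrix $Z'$ is symmetric, and its rows and columns sum to zero within every block. On $V_a\times V_b$, define
$$U=\frac{q_{ab}+Z'+9\eta}{1+18\eta}.$$
This is a weighted graph with $\|U-G\|_1=O(\eta)\le\gamma$. Every vertex of $V_a$ has average weight exactly $(q_{ab}+9\eta)/(1+18\eta)$ towards $V_b$. By induction on the rooted tree $T$, the vector $f_{T,U}$ is constant on each $V_a$, with a value determined by these averages and the part sizes. The same construction applied to $H$ thus yields $W$ with the same tree densities, contradicting the choice of $(G_k,H_k)$. ■

### 5.3 Proof of Theorem 1.2

**The gaps.** For Item 1, take $\alpha$ from Lemma 5.2 with parameter $\gamma/2$. For Item 2, take $k$ from Lemma 5.3 with parameter $\gamma/2$, and let $\alpha=1/k$.

Let $H$ be $(\epsilon_1-\gamma)$-close to $\Pi$, and let $G$ be $(\epsilon_2+\gamma)$-far from $\Pi$. We claim that $\|\phi_k(G)-\phi_k(H)\|>\alpha$. Otherwise, let $U$ and $W$ be given by the relevant lemma. By Fact 2.1, $R(W)$ is $\epsilon_1$-close to $\Pi$ and $R(U)$ is $\epsilon_2$-far from $\Pi$, each with probability at least $0.99$. So the given tester separates $U$ from $W$, contradicting Corollary 3.4.

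The new tester estimates $\phi_k$ of its input to within $\alpha/2$. It accepts if and only if the estimate is within $\alpha/2$ of $\phi_k(H)$ for some such $H$. By Theorem 3.2, it uses $O_k(\alpha^{-2/k}N^{1-1/k})$ samples. In Item 1 we have $\alpha^{-2/k}=O_k(\gamma^{-4})$, and in Item 2 we may take $\delta=1/(k+1)$.

**Every level occurs.** Take $A$ from Lemma 5.1, and let $\Pi$ contain the $N$-vertex graphs $G$ with $\|\phi_k(G)-\phi_k(A)\|\le N^{-1/3}$.

We claim that for every $\epsilon_2>0$ there exists $\alpha>0$ such that, for large $N$, every graph with $\|\phi_k(G)-\phi_k(A)\|\le\alpha$ is $\epsilon_2$-close to $\Pi$. Otherwise, some graphs $G_i$ of growing sizes $N_i$ are $\epsilon_2$-far from $\Pi$ and converge to a graphon $X$ with $\phi_k(X)=\phi_k(A)$. Let $H_i\to X$ be the $N_i$-vertex graphs given by Item 5 of Fact 2.2. Theorem 4.1 yields $W_i$ with $\|W_i-G_i\|_1\to0$ and $\phi_k(W_i)=\phi_k(H_i)$. By Fact 2.1, some rounding of $W_i$ is in $\Pi$ and is $o(1)$-close to a copy of $G_i$, a contradiction.

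If $\epsilon_1\le\alpha/4k$, then every graph that is $\epsilon_1$-close to $\Pi$ satisfies $\|\phi_k(G)-\phi_k(A)\|\le\alpha/4+o(1)$. So it suffices to estimate $\phi_k(G)$ to within $\alpha/4$, which takes $O(N^{1-1/k})$ samples.

For the lower bound, use Lemma 5.1 to choose $B$ that agrees with $A$ on all trees with fewer than $k$ edges but has $\phi_k(B)\ne\phi_k(A)$. Blow both up to $r\lfloor N/r\rfloor$ vertices, and pad them with isolated vertices. The two results still agree on these trees. With probability at least $0.99$ each, the rounding of the first is in $\Pi$ and the rounding of the second is $\Omega_k(1)$-far from $\Pi$. For $k\ge2$, Corollary 3.4 shows that more than $cN^{1-1/k}$ samples are needed. For $k=1$, at least one sample is needed. ■

**Digest.** The proof also identifies the problems at each level. Up to the slack $\gamma$, a tolerant problem is solvable with $O(N^{1-1/k})$ samples if and only if $\phi_k$ keeps its yes-instances a constant distance away from its no-instances.

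The slack matters only at exceptional parameters. Let $\kappa(\epsilon_1,\epsilon_2)\in\{1,2,\ldots,\infty\}$ be the least $k$ such that $s_\Pi(N,\epsilon_1,\epsilon_2)=O(N^{1-1/k})$, or $\infty$ if there is no such $k$. Along each line $\epsilon_1+\epsilon_2=\text{const}$, the function $\kappa$ is monotone, and hence locally constant at all but countably many points. At such a point, Theorem 1.2 implies that the complexity is not $o(N^{1-1/\kappa})$ if $2\le\kappa<\infty$, and is not $o(N)$ if $\kappa=\infty$.

## 6 Standard testers

### 6.1 The gap below $\sqrt N$

Suppose that $s_\Pi(N,\epsilon)\le c\sqrt N$. By Corollary 3.4 with $k=1$, every graph having the same number of edges as some $N$-vertex graph in $\Pi$ is $\epsilon$-close to $\Pi$. Hence every graph whose edge density is within $\epsilon$ of that of such a graph is $2\epsilon$-close to $\Pi$. It therefore suffices to estimate the edge density to within $\epsilon/2$, which takes $O(1/\epsilon^2)$ samples. This proves Item 1 of Theorem 1.3. ■

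### 6.2 Complete bipartite graphs

We next prove Item 3 of Theorem 1.3. Let $\mu=|a-b|/N\le1/5$, so that the claimed complexity is $\Theta(\min(N,\mu^{-4/3}N^{2/3}))$. We associate with a weighted graph $W$ the signed matrix $J-2W$, where $J$ is the all-ones matrix. For $K_{a,b}$, this matrix is $zz^\top$, where $z\in\{\pm1\}^N$ has average $\mu$.

**The upper bound.** There are at most $2^N$ copies of $K_{a,b}$. So $O(N/\epsilon)$ samples suffice, by checking whether some copy is consistent with the sample. We may thus assume that $\mu N^{1/4}$ exceeds a sufficiently large constant depending on $\epsilon$.

Let $S=J-2G$, and use the normalized inner product on $\mathbb R^N$. Let $p_j=\langle\mathbf1,(S/N)^j\mathbf1\rangle$, which is the density of the $j$-edge path in $S$. Both $p_2$ and $p_3$ are fixed polynomials in $\phi_3(G)$, and both equal $\mu^2$ when $G$ is a copy of $K_{a,b}$.

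For a sufficiently small $\eta=\Theta(\epsilon^2)$, the tester estimates $p_2$ and $p_3$ to within $\eta\mu^2$. It accepts if and only if both estimates lie in $(1\pm\eta)\mu^2$. By Theorem 3.2, this takes $O_\epsilon(\mu^{-4/3}N^{2/3})$ samples, and copies of $K_{a,b}$ are accepted with probability at least $0.9$.

Suppose that $G$ is accepted with correct estimates, so that $p_2,p_3\in(1\pm2\eta)\mu^2$. The Rayleigh quotient of $S/N$ at the vector $S\mathbf1$ is $p_3/p_2\ge1-4\eta$. Hence $S/N$ has an eigenvalue $\lambda\ge1-4\eta$, with a unit eigenvector $w$. The mean square of the entries of $S-\lambda ww^\top$ is $1-\lambda^2\le8\eta$.

Let $y\in\{\pm1\}^N$ be the vector of signs of $w$. Wherever $S$ and $yy^\top$ differ, the entry of $S-\lambda ww^\top$ has absolute value at least $1$. So they differ on at most an $8\eta$ fraction of the entries. That is, $G$ is $8\eta$-close to the complete bipartite graph defined by $y$.

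Finally, the absolute value of the average of $y$ is the norm of $(yy^\top/N)\mathbf1$. This differs by $O(\sqrt\eta)$ from the norm of $(S/N)\mathbf1$, which is $\sqrt{p_2}=\mu\pm O(\eta)$. Moving $O(\sqrt\eta)\cdot N$ vertices between the sides shows that $G$ is $\epsilon$-close to a copy of $K_{a,b}$.

**The lower bound.** Let $U=K_{a,b}$, and let $W$ be the weighted graph whose signed matrix is
$$S'(u,v)=\mu\cdot(z(u)+z(v))-\mu^2.$$
Since $|S'(u,v)|\le2.2\mu\le0.44$, the entries of $W$ lie in $[0.28,0.72]$. By Hoeffding's inequality and a union bound, $R(W)$ is $1/5$-far from all copies of $K_{a,b}$ with probability $1-o(1)$.

In both $zz^\top$ and $S'$, row $u$ has average $\mu z(u)$. Thus $U$ and $W$ have the same degrees, and $h_1=h_2=0$.

For a tree with $j\ge3$ edges, each pattern probability is an average, with signs, of the densities of its $2^j$ subforests in the signed matrix. The empty forest and single edges have the same density in $zz^\top$ and in $S'$. Let $F$ be a forest with at least two edges. It has at least two vertices of odd degree, so $0\le t(F,zz^\top)\le\mu^2$. Also, $|t(F,S')|\le(2.2\mu)^2$.

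Hence the pattern probabilities differ by at most $6\mu^2$. Under $W$ each of them is at least $4^{-j}$, so $h_j\le36\mu^4\cdot8^j$. For $s\le cN$, this gives
$$\sum_jN(9s/N)^jh_j=O(\mu^4s^3/N^2).$$
By Corollary 3.4, a tester needs $s=\Omega(\min(N,\mu^{-4/3}N^{2/3}))$. ■

### 6.3 All complexities between $\sqrt N$ and $N$

It remains to prove Item 2 of Theorem 1.3. We define $\Pi$ separately for each sufficiently large $N$. If $\sigma(N)\ge N^{2/3}$, then we use isomorphism to $K_{a,b}$ with $\mu=\frac16(N^{2/3}/\sigma(N))^{3/4}\pm O(1/N)$.

So assume that $\sqrt N\le\sigma(N)<N^{2/3}$, and let $\alpha=10^{-4}\sqrt N/\sigma(N)$. Note that $\alpha=\Omega(N^{-1/6})$. Define the *excess* of a weighted graph by
$$\mathrm{ex}(W)=\mathrm E_v[d(v)^2]-(\mathrm E_v[d(v)])^{3/2},$$
which is a Lipschitz function of $\phi_2(W)$. Let $\Pi$ contain the $N$-vertex graphs with $\mathrm{ex}(G)\ge\theta\alpha$, where $\theta\in[1,2]$ is chosen next.

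**The upper bound.** By compactness, for each $i\ge1$ the set of all graphs can be partitioned into a finite number $M_i$ of cells of cut diameter at most $1/i$. Let $\eta_i=2^{-i-2}/M_i$. The *height* of a cell is the maximum of $\mathrm{ex}(H)/\alpha$ over its $N$-vertex graphs $H$, if there are any. Choose $\theta\in[1,2]$ that, for every $i$, is at distance greater than $\eta_i$ from all heights in the $i^{\rm th}$ partition. This is possible since the excluded intervals have total length at most $1/2$.

Given $\epsilon$, fix $i$ such that $1/i\le\beta$, where $\beta$ is given by Theorem 4.1 for $k=2$ and $\epsilon/2$. The tester estimates $\mathrm{ex}(G)$ to within $\eta_i\alpha/2$, and accepts if and only if the estimate is at least $(\theta-\eta_i/2)\alpha$. By Theorem 3.2, this takes $O_\epsilon(\sqrt N/\alpha)=O_\epsilon(\sigma(N))$ samples, and graphs in $\Pi$ are accepted with probability at least $0.9$.

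Suppose that $G$ is accepted with a correct estimate. Then its cell has height at least $\theta-\eta_i$, and so, by the choice of $\theta$, height greater than $\theta+\eta_i$. Let $H$ attain this height. Theorem 4.1 gives $W$ with $\|W-G\|_1\le\epsilon/2$ and $\mathrm{ex}(W)=\mathrm{ex}(H)>(\theta+\eta_i)\alpha$. By Fact 2.1, rounding $W$ changes the excess by $O(1/N)=o(\alpha)$. Hence $G$ is $\epsilon$-close to $\Pi$.

**The lower bound.** Ahlswede and Katona [1] showed that, for a given number of edges, the sum of the squared degrees is essentially maximized by a clique or by the complement of a clique. We use a density at which the clique is a local maximum but not the global one.

**Lemma 6.1** *Let $C=\{v:d(v)>0.36\}$ and $p=|C|/N$. If $p\in[0.68,0.72]$, then $\mathrm{ex}(G)\le0$.*

**Proof:** For $v\in C$, let $x(v)=\frac1N\sum_{w\in C}(1-G(v,w))$ and $y(v)=\frac1N\sum_{w\notin C}G(v,w)$, so that $d(v)=p-x(v)+y(v)$. Let
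$$X=\frac1N\sum_{v\in C}x(v),\qquad Y=\frac1N\sum_{v\in C}y(v),\qquad Z=\frac1{N^2}\sum_{u,v\notin C}G(u,v).$$
The edge density is $e=p^2-X+2Y+Z$.

For $v\in C$ we have $x(v)-y(v)<p-0.36\le p/2$ and $y(v)\le1-p$. Hence $(y(v)-x(v))^2\le\frac p2x(v)+(1-p)y(v)$. For $v\notin C$ we have $d(v)^2\le0.36\,d(v)$. Therefore
$$\begin{aligned}\mathrm E_v[d(v)^2]&\le p^3+2p(Y-X)+\tfrac p2X+(1-p)Y+0.36(Y+Z)\\&\le p^3+\tfrac{3p}2(-X+2Y+Z)\\&=p^3+\tfrac{3p}2(e-p^2)\;\le\;e^{3/2}.\end{aligned}$$
The second inequality uses $p\ge0.68$, and the last one uses the convexity of $e\mapsto e^{3/2}$. ■

Let $U=1_{I\times I}$ with $|I|=\lfloor0.7N\rfloor$. It has zero excess and edge density $e=0.49-O(1/N)$. If $\|G-U\|_1\le0.005$, then the set $C$ of Lemma 6.1 differs from $I$ on at most $0.016N$ vertices, since the degree of each such vertex has changed by at least $0.33$. So $\mathrm{ex}(G)\le0$ for every such $G$. It follows that $R(U)$ is $0.004$-far from $\Pi$.

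Next take $J-1_{I'\times I'}$ with $|I'|=\lfloor\sqrt{0.51}\,N\rfloor$, and scale it by $1-O(1/N)$ so that its edge density is exactly $e$. Its excess is
$$(1-2\cdot0.51+0.51^{3/2})-0.343\pm O(1/N)>0.001>3\alpha.$$
The constant matrix $e$ has negative excess. Hence some convex combination $W$ of these two matrices has edge density $e$ and excess exactly $3\alpha$. By Fact 2.1, $R(W)\in\Pi$ with probability at least $0.99$.

For the pair $U,W$ we have $h_1=0$. The probabilities of the four patterns on a two-edge path differ by $3\alpha$, and under $U$ each exceeds $0.1$. Hence $h_2=O(\alpha^2)$. Using $h_j\le2$ for $j\ge3$, we get, for $s\le cN$,
$$\sum_jN(9s/N)^jh_j=O(\alpha^2s^2/N+s^3/N^2).$$
Since $\sigma(N)<N^{2/3}$, this is below $0.01$ when $s$ is a sufficiently small constant multiple of $\sigma(N)$. Corollary 3.4 gives $s_\Pi(N,0.004)=\Omega(\sigma(N))$, which completes the proof of Theorem 1.3. ■
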